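# Attribution Without the Markov Property: Sample Complexity and Hardness of Conversion Funnel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that personalizes a sequence of ads must summarize each consumer by a state. Standard guarantees require this state to predict her behavior, or at least her optimal conversion probability. We require only that it determine how much conversion probability each ad loses relative to the best ad. Behavior may otherwise depend arbitrarily on the consumer's history. With $S$ states, $A$ ads and a horizon of $T$ days, we prove that an $\varepsilon$-optimal policy can be learned from $\tilde O(T^4SA/\varepsilon^2+\mathrm{poly}(SA)/\varepsilon)$ consumers. The leading term is linear in the number of state-action pairs, as in a Markov funnel, and no coverage or margin condition is needed. We also prove a lower bound of order $TSA/\varepsilon^2$. Computation is a different matter. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm can guarantee even one conversion, even with two ads and an optimal policy that converts everyone.

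**Keywords:** sequential marketing, attribution, state aggregation, instrumental variables, computational complexity

## 1. Introduction

A firm running an email campaign chooses each day's ad from a summary of its past interactions with the consumer. Iyengar and Singal (2024) model this *conversion funnel* as a Markov decision process (MDP) with a terminal reward. They propose two learning algorithms. MFABL credits an ad with the estimated value of the next state, and pMFABL credits it with the consumer's final outcome.

Their experiments expose a difficulty in choosing the state. Their most accurate predictive model has 11,060 states. When the learner uses only 14, the fraction of the optimal conversion rate that it earns falls to 0.22 under MFABL and 0.16 under model-based posterior sampling. Under pMFABL it remains at 0.75. They identify misspecification as an unresolved challenge and ask for the smallest adequate state space.

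This suggests that a state may support good decisions without supporting good predictions. We ask what can be learned when the state determines the *incremental* value of each ad and nothing else.

### 1.1. Our Approach and Contributions

**Model.** We let consumer behavior depend arbitrarily on the history. We call the state *attributable* if it determines the gap between each ad and the best ad. Every Markov state is attributable. In general, consumers who share an attributable state may have different conversion probabilities and unrelated futures.

**Sample size.** Our main result is that attributable states can be learned at the tabular rate, up to a polynomial in the horizon (Theorems 1 and 2). Treating the $SA$ gaps as the coefficients of a general linear model gives a rate quadratic in $SA$. We remove one factor of $SA$. To do so, we use an instrument that depends only on the realized path, and we design the experiment by eliminating possible estimation errors before they occur. A factor of $T$ over the Markov rate is unavoidable (Theorem 3).

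**Computation.** Learning with attributable states is NP-hard (Theorem 4). The problem therefore has a computational-statistical gap, although its unknown parameter is just a table.

| The state determines | Leading term of the sample size | Polynomial time |
|---|---|---|
| Transitions (Zhang et al. 2021) | $\tilde O(SA/\varepsilon^2)$ | Yes |
| Optimal action values (Dong et al. 2019) | $\tilde O(\mathrm{poly}(T)SA/\varepsilon^2)$ | Yes |
| **Gaps (this paper)** | $\tilde O(T^4SA/\varepsilon^2)$ and $\Omega(TSA/\varepsilon^2)$ | **No, unless NP = RP** |
| An optimal action (Krishnamurthy et al. 2016) | Exponential in $T$ | No |

### 1.2. Related Literature

**Conversion Funnels and Attribution.** Singal et al. (2022) study attribution in a Markov funnel, and Iyengar and Singal (2024) use attribution to make decisions. We keep the terminal reward of these models and drop the Markov property.

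**Dynamic Treatment Regimes.** Our gaps are the regret functions of Murphy (2003); see also Robins (2004). The identity (1) below appears in that literature and is a form of the performance difference lemma (Kakade and Langford 2002). Lewis and Syrgkanis (2021) estimate related models from given data, and Hu and Kallus (2020) study online learning with specified reward and transition models. Our learner has no such models and must explore.

**Reinforcement Learning.** Li et al. (2006) classify state aggregations. The closest guarantee at the tabular rate is that of Dong et al. (2019), who require the aggregation to preserve optimal action values. Elimination methods handle broader parametric classes of value functions (Jiang et al. 2017, Du et al. 2021). Xie et al. (2024) use a whole-path identity to explore in regularized deterministic problems. Our rough estimator, Lemma 2, applies these ideas and has the quadratic rate. Our contribution starts from there.

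**Instruments and Experimental Design.** Our estimator is a regularized two-stage least squares estimator (see Newey 1990). Fixing a design and then taking a union bound over finitely many directions follows Auer (2002). Building the design without rewards follows Zanette et al. (2021). Fixing the policy one day at a time is the forward training scheme of Ross and Bagnell (2010). The additional difficulty here is that the relevant directions depend on unknown dynamics over exponentially many histories.

**Hardness.** Littman (1994) shows that optimizing memoryless policies is hard when nothing is promised about the state. Kane et al. (2022) prove a computational-statistical gap when optimal values are linear in given features. From them and Weisz et al. (2022) we take the idea of repeated rounds whose influence decays geometrically. Our construction is different because the gaps must depend only on a state from a set of polynomial size.

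**Outline.** We give an example in §2 and the model in §3. The algorithm and its guarantees are in §4, the lower bounds are in §5, and §6 concludes. Full proofs are in the e-companion.

## 2. Motivating Example

One-step methods can fail when different consumers share a state (Singh et al. 1994). This happens even when the state determines every gap.

**Example 1.** Fix $\alpha\in(0,1/2)$. On day 1, a consumer is observed to be a *prospect* with probability $\alpha$ and a *browser* otherwise. There is one state on day 2.

- A browser moves to day 2 and then quits, whatever she is shown.
- A prospect shown ad 1 converts immediately with probability $2\alpha$ and otherwise quits.
- A prospect shown ad 2 moves to day 2 and then converts, whatever she is shown there.

The only costly decision is showing ad 1 to a prospect, which loses $1-2\alpha$. The state thus contains everything needed to act optimally.

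However, under any policy, a consumer seen on day 2 converts with probability at most $\alpha$. A Markov model fitted to unlimited data therefore values ad 2 for prospects at no more than $\alpha$, and prefers ad 1.

MFABL makes the same mistake. Serve consumers one at a time with exploration probability $\epsilon_0>0$, so that every pair is visited infinitely often. By the martingale strong law, the day-2 belief means have limit superior at most $\alpha$. The same then holds for the belief mean of (prospect, ad 2), while that of (prospect, ad 1) tends to $2\alpha$. The performance ratio tends to $2\alpha(1-\epsilon_0/2)+\epsilon_0/2$, which can be arbitrarily small.

## 3. Consumer Behavior Model and Learning Problem

### 3.1. A Funnel Without the Markov Property

**States and Actions.** The state space is a disjoint union $\mathbb S=\mathbb S_1\cup\dots\cup\mathbb S_T$ of nonempty sets, so the day is part of the state. There are $S=|\mathbb S|$ states and $A\ge2$ actions. We write $d=SA$.

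**Consumer Behavior.** A consumer starts in a random state $s_1\in\mathbb S_1$. Her history on day $t$ is $h_t=(s_1,a_1,\dots,s_t)$. After action $a_t$, she converts, quits, or (if $t<T$) moves to a state in $\mathbb S_{t+1}$. The law of this transition is an arbitrary unknown function of $(h_t,a_t)$. Consumers are independent and follow the same law.

**Paths.** Let $\omega$ be a consumer's sequence of state-action pairs and $x=x(\omega)\in\{0,1\}^d$ its indicator vector. Let $Y\in\{0,1\}$ indicate conversion. There are at most $(d+1)^T$ possible sequences $\omega$.

**Policies and Values.** Policies may be randomized and depend on the history. Let $v(\pi)=\mathbb E_\pi Y$ and $v^*=\max_\pi v(\pi)$. For a history $h$ that can occur, let $V^*(h)$ be the optimal conversion probability, and let $Q^*(h,a)$ be the optimal conversion probability after action $a$.

A *table* is a vector $\Delta\in[0,1]^d$ with $\min_a\Delta_{sa}=0$ for every $s$. We write $\Delta_s$ for its row at $s$.

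**Assumption 1 (Attributable State).** *There is a table $\Delta^*$ such that $V^*(h)-Q^*(h,a)=\Delta^*_{sa}$ for every action $a$ and every possible history $h$ ending in $s$.*

Under this assumption every policy satisfies (Lemma 1)

$$v^*-v(\pi)=\mathbb E_\pi\langle x,\Delta^*\rangle. \tag{1}$$

One table thus attributes the shortfall of every campaign to its individual ads. The assumption holds for Markov funnels and for Example 1. It also holds whenever the conversion probability given the full path equals $v-\langle x,\Delta\rangle$ for a constant $v$ and a table $\Delta$, however the states evolve.

### 3.2. The Learning Problem

The firm knows the state and action sets. It serves new consumers, adapting its policy as it goes, and cannot place a consumer in a chosen state. It must return a policy $\pi$ with $v(\pi)\ge v^*-\varepsilon$, with probability at least $1-\delta$. The notation $\tilde O$ hides polylogarithmic factors in $d$, the inverse accuracy and the inverse failure probability. Note that $T\le S\le d$.

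## 4. Pathwise Instrumented Attribution

### 4.1. Motivation: Regression on Campaigns

Regressing $Y$ on $x$ across consumers does not recover $\Delta^*$, because the states that a consumer visits are correlated with her propensity to convert. Identity (1) does hold on average for each campaign, so each campaign supplies one valid linear equation.

An elimination argument based on these equations needs about $d$ campaigns, each measured to accuracy $\varepsilon/\sqrt d$. That takes about $d^2/\varepsilon^2$ consumers. A union bound over the $A^S$ state-based policies also costs a factor of $S$. A union bound over *paths* would cost only $T\log d$. We therefore construct valid equations indexed by paths.

### 4.2. The Proposed Algorithm

Pathwise instrumented attribution (PIA) takes a policy $\mu$, a day $t$ and an accuracy $\gamma$. It estimates the gaps at the states that $\mu$ visits on day $t$. Let $p^\mu_s$ be the probability that $\mu$ visits $s$.

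PIA keeps a rough estimate $\theta\in[0,1]^d$ and radii $r_s\in(0,1]$ with $\|\theta_s-\Delta^*_s\|_\infty\le r_s$. Let $R$ be the diagonal matrix with entry $r_s$ at $(s,a)$, and put

$$u^*=R^{-1}(\Delta^*-\theta),\qquad z=Rx,\qquad W=Y+\langle x,\theta\rangle .$$

The unknown is now $u^*\in[-1,1]^d$, and (1) says that $\mathbb E_\pi[W+\langle z,u^*\rangle]=v^*$ for every $\pi$.

**Design Module.** In the difference of two tables, each row has a nonnegative entry and a nonpositive entry. Given weights $w_s$ that approximate $p^\mu_s$, the estimation errors to be excluded are therefore

$$\Big\{e\in\kappa\mathbb Z^d\cap[-2,2]^d:\ \min_ae_{sa}\le0\le\max_ae_{sa}\ \ \forall s,\quad \sum_{s\in\mathbb S_t}w_sr_s\|e_s\|_\infty\ge8\gamma\Big\}. \tag{2}$$

Let $\mathcal E$ be the errors not yet excluded. The *test of $\mathcal E$* is the following policy. For each consumer, draw $e$ uniformly from $\mathcal E$. Follow $\mu$ before day $t$, and from day $t$ on play the first action maximizing $e_{sa}$.

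Define $\psi(\omega)$ as the average of the vectors in $\mathcal E$ that prescribe the actions of $\omega$ from day $t$ on, or zero if there are none. This is our instrument. Computing it requires no knowledge of consumer behavior.

**Attribution Module.** Once all errors are excluded, the design is fixed. PIA runs it on new consumers and estimates $u^*$ by two-stage least squares.

In Algorithm 1, $\|y\|_B=(y^\top By)^{1/2}$. The parameters $\rho,\lambda,\beta,\tau,\eta,\kappa,m,k$ are specified in §EC.2.

**Algorithm 1: PIA$(\mu,t,\gamma)$**

1. Set $\theta=0$ and all $r_s=1$. Serve $m$ consumers under $\mu$. For $s\in\mathbb S_t$, let $w_s$ be half the observed frequency of $s$ if that frequency is at least $\eta$, and zero otherwise.
2. Discard all stored tests. Set $\Lambda=I/d$ and let $\mathcal E$ be the set (2).
3. While $\mathcal E$ is nonempty:
   - (a) *Pilot.* Serve $m$ consumers under the test of $\mathcal E$. Let $\hat p_s$ be the frequency of $s$. Call $s$ *frequent* if $\hat p_s\ge\eta$.
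   - (b) *Repair.* If some frequent $s$ has $\hat p_sr_s^2>\rho^2$, halve $r_s$. Re-estimate $\theta_s$ to within the new $r_s$ by Lemma 2, using this test to reach $s$. Return to step 2.
   - (c) *First stage.* Let $\hat M$ be the pilot average of $z\psi^\top$, with the rows of infrequent states set to zero. Let $D$ be $\lambda I$ plus the pilot average of $\psi\psi^\top$. Define $y(\omega)=\hat MD^{-1}\psi(\omega)$ and $G=\hat MD^{-1}\hat M^\top$.
   - (d) *Allocation.* Add $G$ to $\Lambda$ repeatedly until $\operatorname{tr}(\Lambda^{-1}G)\le\tau$. Store the test, the function $y$, and the number $n\ge0$ of additions.
   - (e) *Elimination.* Delete each $e\in\mathcal E$ for which some $\omega$ has $|\langle y(\omega),e\rangle|>3\beta\|y(\omega)\|_{\Lambda^{-1}}$.
4. Repeat the following $k$ times. Serve $n_j$ new consumers under each stored test $j$, and compute
$$\tilde u=-\Lambda^{-1}\sum_j\sum_{i\le n_j}y_j(\omega_{ji})W_{ji}.$$
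5. Return any table $\hat\Delta=\theta+R\hat u$ with $\|\hat u\|_\infty\le1$ such that
$$\big|\langle y,\hat u\rangle-\operatorname{median}\langle y,\tilde u\rangle\big|\le\beta\|y\|_{\Lambda^{-1}}$$
for every $y=y_j(\omega)$. The median is over the $k$ repetitions.

If no such table exists, or the sample budget in Theorem 1 is exceeded, PIA returns an arbitrary table.

**Optimization Module.** For $t=1,\dots,T$, run PIA with accuracy $\gamma=\varepsilon/(37T)$ and failure probability $\delta/T$, taking $\mu$ to be the policy already fixed for days before $t$. At each $s\in\mathbb S_t$, fix an action with $\hat\Delta_{sa}=0$.

### 4.3. Properties of PIA

**Theorem 1 (Attribution).** *Under Assumption 1, for any $\mu$, $t$ and $\gamma\in(0,1)$, PIA uses $\tilde O(Td/\gamma^2+\mathrm{poly}(d)/\gamma)$ consumers. With probability at least $1-\delta$,*

$$\sum_{s\in\mathbb S_t}p_s^\mu\,\|\hat\Delta_s-\Delta_s^*\|_\infty\le37\gamma .$$

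**Theorem 2 (Optimization).** *Under Assumption 1, the optimization module returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. The number of consumers it uses is*

$$\tilde O\left(\frac{T^4SA}{\varepsilon^2}+\frac{\mathrm{poly}(SA)}{\varepsilon}\right).$$

*Proof Sketch.* From day $t$ on, a test visits only nonnegative entries of the error $e$ that it drew. A large error on day $t$ therefore cannot be cancelled later, whatever the dynamics. The first stage preserves this signal on average, so each test eliminates an inverse-polynomial fraction of $\mathcal E$.

There are many tests, but they measure the same $d$ unknowns. A determinant argument bounds their total allocation by $\tilde O(d/\gamma^2)$. The final estimate must be accurate in only $\exp(\tilde O(T))$ fixed directions, so $\tilde O(T)$ repetitions suffice. Repairs keep $z$ small, which makes the pilots a lower-order cost. The proofs are in §EC.2. ∎

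## 5. Limits of Attribution

The dependence on $SA$ and $\varepsilon$ in the leading term is optimal, and the horizon-free rate of Markov funnels is out of reach.

**Theorem 3 (Sample Lower Bound).** *Let $T$ divide $S$ and let $\varepsilon\le1/32$. Suppose an algorithm uses at most $N$ consumers and returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every funnel satisfying Assumption 1. Then $N\ge2^{-14}\,TSA/\varepsilon^2$.*

PIA enumerates exponentially many vectors. The next result shows that no efficient substitute should be expected.

**Theorem 4 (Hardness).** *Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time polynomial in $S$ has the following property: on every two-action funnel satisfying Assumption 1 with $v^*=1$, it converts at least one consumer with probability at least $1/2$.*

*Proof Sketch.* In each round of the funnel, the ads spell out a labeling for a constraint satisfaction problem. The optimal value after the round is a quadratic function of a hidden satisfying assignment. Unless the labeling certifies that the instance is not far from satisfiable, the quadratic terms have small coefficients. They can then be passed to the next round by a random transition that does not depend on the hidden assignment. This keeps the state exactly attributable, and it lets us simulate the funnel until the learner produces a certificate. See §EC.4. ∎

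## 6. Concluding Remarks

A state that determines only the incremental value of each ad supports learning with a leading sample size linear in the number of state-action pairs. It does not support efficient computation in general. Relative to such a state, a Markov state saves a polynomial in the horizon in the leading sample size, and it makes an NP-hard problem tractable.

Our results have limits. The second term in Theorem 2 is a polynomial of high degree, so the leading term dominates only at high accuracy. The correct dependence on the horizon lies between $T$ and $T^4$. We bound the sample size, and do not know whether cumulative regret of order $\mathrm{poly}(T)\sqrt{SAN}$ is attainable. We also do not claim that the data of Iyengar and Singal satisfy Assumption 1, or that pMFABL converges under it. Theorem 4 shows that a polynomial-time guarantee for any such algorithm needs a further assumption.

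## References

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Auer P (2002) Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Dong S, Van Roy B, Zhou Z (2019) Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

Du S, Kakade S, Lee J, Lovett S, Mahajan G, Sun W, Wang R (2021) Bilinear classes: A structural framework for provable generalization in RL. *ICML*.

Hu Y, Kallus N (2020) DTR bandit: Learning to make response-adaptive decisions with low regret. arXiv:2005.02791.

Iyengar G, Singal R (2024) Model-free approximate Bayesian learning for large-scale conversion funnel optimization. arXiv:2401.06710.

Jiang N, Krishnamurthy A, Agarwal A, Langford J, Schapire R (2017) Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

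Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *ICML*.

Kane D, Liu S, Lovett S, Mahajan G (2022) Computational-statistical gap in reinforcement learning. *COLT*.

Krishnamurthy A, Agarwal A, Langford J (2016) PAC reinforcement learning with rich observations. *NeurIPS*.

Lewis G, Syrgkanis V (2021) Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.

Li L, Walsh T, Littman M (2006) Towards a unified theory of state abstraction for MDPs. *ISAIM*.

Littman M (1994) Memoryless policies: Theoretical limitations and practical results. *From Animals to Animats 3*.

Murphy S (2003) Optimal dynamic treatment regimes. *J. Roy. Statist. Soc. B* 65(2).

Newey W (1990) Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58(4).

Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27(3).

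Robins J (2004) Optimal structural nested models for optimal sequential decisions. *Proc. Second Seattle Symposium in Biostatistics*.

Ross S, Bagnell JA (2010) Efficient reductions for imitation learning. *AISTATS*.

Singal R, Besbes O, Désir A, Goyal V, Iyengar G (2022) Shapley meets uniform: An axiomatic framework for attribution in online advertising. *Management Sci.* 68(10).

Singh S, Jaakkola T, Jordan M (1994) Learning without state-estimation in partially observable Markovian decision processes. *ICML*.

Weisz G, Szepesvári C, György A (2022) TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.

Xie T, Foster D, Krishnamurthy A, Rosset C, Awadallah A, Rakhlin A (2024) Exploratory preference optimization. arXiv:2405.21046.

Zanette A, Dong K, Lee J, Brunskill E (2021) Design of experiments for stochastic contextual linear bandits. *NeurIPS*.

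Zhang Z, Ji X, Du S (2021) Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

---

# E-Companion

## EC.1. Supporting Lemmas

**Lemma 1.** *Under Assumption 1 and any policy,*

$$\mathbb E\Big[Y+\sum_{l>t}\Delta^*_{s_la_l}\ \Big|\ h_t,a_t\Big]=Q^*(h_t,a_t).$$

*Moreover, (1) holds, and $\mathbb P(\langle x,\Delta^*\rangle>3i)\le2^{-i}$ for every integer $i\ge1$.*

**Proof.** Set $V^*=Y$ once the path ends. Then

$$\mathbb E[V^*(h_{t+1})\mid h_t,a_t]=Q^*(h_t,a_t)=V^*(h_t)-\Delta^*_{s_ta_t}.$$

Telescoping gives both identities.

In particular, from any history the remaining gaps have expected sum at most 1, so their sum exceeds 2 with probability at most $1/2$. Split the path into blocks, closing a block when its gaps first sum to more than 2. Each block has sum at most 3. A total above $3i$ thus requires $i$ closed blocks, which has probability at most $2^{-i}$. ∎

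**Lemma 2 (Rough Estimate).** *Suppose a given policy visits $s$ with probability $p>0$. For $r\in(0,1]$, using $\tilde O(Ad^2T^2/(pr^2))$ consumers, one can find $\theta_s\in[0,1]^A$ such that $\|\theta_s-\Delta^*_s\|_\infty\le r$ with probability at least $1-\delta'$.*

**Proof.** Let $Q_a$ be the mean of $Q^*(h,a)$ over histories arriving at $s$ under the given policy. Then $\Delta^*_{sa}=\max_bQ_b-Q_a$, so it suffices to estimate each $Q_a$ to within $r/2$.

Fix $a$. Choose $J=\tilde O(d)$ such that

$$2^J>\big(1+144J^2(T+1)/r^2\big)^{d+1},$$

and put $\zeta=r/(12\sqrt J)$. A *cohort* consists of consumers who reach $s$, receive $a$, and then follow a common policy. For cohort $i$, let $\bar Y_i$ be the average outcome and $\bar x_i$ the average indicator vector of the pairs after $(s,a)$. By Lemma 1 and Hoeffding's inequality, cohorts of size $\tilde O(T^2/\zeta^2)$ ensure, with the required probability, that

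$$|\bar Y_i+\langle\bar x_i,\Delta^*\rangle-Q_a|\le\zeta\qquad(i\le J).$$

Before cohort $j$, choose $v_j\in[0,1]$ and a table $\Delta^j$ to maximize $v_j$ subject to $|\bar Y_i+\langle\bar x_i,\Delta^j\rangle-v_j|\le\zeta$ for all $i<j$. The pair $(Q_a,\Delta^*)$ is feasible, so $v_j\ge Q_a$. After $(s,a)$, play actions at which $\Delta^j$ vanishes. If $\bar Y_j\ge v_j-r/4$, return $v_j$. In that case $v_j\le Q_a+\zeta+r/4\le Q_a+r/2$.

Otherwise, put $f_i=(1,-\bar x_i)$ and $g_j=(v_j-Q_a,\Delta^j-\Delta^*)$. Since $\langle\bar x_j,\Delta^j\rangle=0$,

$$|\langle f_i,g_j\rangle|\le2\zeta\quad(i<j),\qquad\langle f_j,g_j\rangle>r/4-\zeta\ge2\sqrt J\,\zeta .$$

Let $\Gamma_j=\frac{\zeta^2}{d+1}I+\sum_{i<j}f_if_i^\top$. Then $\|g_j\|^2_{\Gamma_j}\le4J\zeta^2$. Cauchy–Schwarz gives $\|f_j\|_{\Gamma_j^{-1}}\ge1$, and hence $\det\Gamma_{j+1}\ge2\det\Gamma_j$.

Since $\|f_i\|_2^2\le T+1$, failing $J$ times would give $2^J\le(1+J(T+1)/\zeta^2)^{d+1}$. This contradicts the choice of $J$.

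Across all actions we need $\tilde O(Ad^2T^2/r^2)$ visits to $s$. A Chernoff bound gives the stated number of consumers. ∎

## EC.2. Proofs of Theorems 1 and 2

### EC.2.1. Parameters and Notation

Set

$$\rho=dT\gamma,\qquad \lambda=\Big(\frac{\gamma}{2d\rho}\Big)^2=\frac1{4d^4T^2},\qquad p_0=\frac{\lambda}{4d(T+1)^2},$$

$$L=2+3\lceil\log_2(2/p_0)\rceil,\qquad\beta=2L+4,\qquad\tau=\Big(\frac\gamma{3\beta}\Big)^2,\qquad\bar n=\frac{4d}\tau\ln\frac{8d}\tau,$$

$$\xi=\sqrt{\frac\lambda{d\bar n}},\qquad\eta=\frac\xi{4d},\qquad\kappa=\frac1{\sqrt{d(1+\bar n)}} .$$

We may assume $\gamma\le p_0/(4d^2T)$. Otherwise run PIA at that smaller accuracy, at a cost of $\tilde O(\mathrm{poly}(d))$ consumers. The definitions give

$$2d\rho\le p_0/2,\qquad\sqrt d\,\xi\le\gamma,\qquad2d\eta\le\gamma,\qquad\kappa\le\gamma. \tag{3}$$

For a given test, expectations refer to a new consumer and her draw $e$. Let $p_s$ be her probability of visiting $s$, so that $p_s=p^\mu_s$ on $\mathbb S_t$. Put

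$$M=\mathbb E[z\psi^\top],\qquad C=\mathbb E[\psi\psi^\top].$$

The set (2) and the deletion rule are symmetric under $e\mapsto-e$. Hence $\mathbb Ee=0$.

The probability of $(\omega,Y)$ given $e$ is a factor that does not depend on $e$, multiplied by the indicator that $e$ prescribes the actions of $\omega$ from day $t$ on. Thus

$$\psi(\omega)=\mathbb E[e\mid\omega,Y]. \tag{4}$$

Applying (1) conditionally on $e$ gives $\mathbb E[e(W+\langle z,u^*\rangle)]=v^*\,\mathbb Ee=0$. Together with (4), this shows that the instrument is valid:

$$\mathbb E[\psi W]=-M^\top u^*. \tag{5}$$

### EC.2.2. The Design Module

**Lemma 3 (Pilot Accuracy).** *For a suitable $m=\tilde O(\mathrm{poly}(d)/\gamma)$, each pilot has the following properties with conditional probability at least $1-\delta'$.*

1. *Frequent states have $\hat p_s/2\le p_s\le2\hat p_s$. All other states have $p_s\le2\eta$.*
2. *$C\preceq D\preceq C+2\lambda I$.*
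3. *If no repair is triggered, then $\|\hat M-M\|_F\le\xi$.*

**Proof.** With $m=\tilde O(1/\eta)$, Chernoff bounds give $\hat p_s\in[p_s/2,2p_s]$ when $p_s\ge\eta/2$, and $\hat p_s<\eta$ otherwise. This proves part 1.

Entries of $\psi\psi^\top$ are at most 4 in absolute value. With $m=\tilde O(d^2/\lambda^2)$, Hoeffding's inequality estimates each entry of $C$ to within $\lambda/d$. The error then has operator norm at most $\lambda$, proving part 2.

For part 3, consider any state with $p_sr_s^2\le2\rho^2$. Each entry of $z\psi^\top$ in its rows has absolute value at most 2 and second moment at most $8\rho^2$. With $m=\tilde O(d^2\rho^2/\xi^2+d/\xi)$, Bernstein's inequality estimates all such entries to within $\xi/d$. If there is no repair, part 1 shows that this covers every frequent state. In the remaining rows, $\hat M$ vanishes and the entries of $M$ are at most $2p_s\le4\eta=\xi/d$ in absolute value.

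Finally, $1/\xi=\tilde O(\mathrm{poly}(d)/\gamma)$ and $\rho/\xi=\tilde O(\mathrm{poly}(d))$, which gives the size of $m$. ∎

Part 1 also applies to step 1 of the algorithm, where it gives

$$w_s\le p^\mu_s\le4w_s+2\eta\qquad(s\in\mathbb S_t). \tag{6}$$

**Lemma 4 (Total Allocation).** *Every stored test has $\operatorname{tr}G\le d\rho^2\le1$. At all times, $\sum_jn_j\le\bar n$.*

**Proof.** Let $\hat{\mathbb E}$ denote the pilot average. For any vector $b$,

$$\big(\hat{\mathbb E}[z_{sa}\langle\psi,b\rangle]\big)^2\le\hat{\mathbb E}[z_{sa}^2]\;b^\top Db .$$

Hence the diagonal entry of $G$ at $(s,a)$ is at most $\hat{\mathbb E}z_{sa}^2$. It is zero if $s$ is infrequent. A stored test triggered no repair, so

$$\operatorname{tr}G\le\sum_{s\text{ frequent}}\hat p_sr_s^2\le d\rho^2.$$

Each addition multiplies $\det\Lambda$ by at least $1+\operatorname{tr}(\Lambda^{-1}G)>1+\tau$. After a total of $n\ge1$ additions,

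$$(1+\tau)^n\le\det(d\Lambda)\le(\operatorname{tr}\Lambda)^d\le(1+n)^d .$$

With $K=2d/\tau$, this yields $n\le K\ln(2n)\le n/2+K\ln(4K)$. Therefore $n\le\bar n$. ∎

**Lemma 5 (Progress).** *If (6) and the conclusions of Lemma 3 hold, step 3(e) deletes at least a fraction $\lambda$ of $\mathcal E$.*

**Proof.** By (4), $\operatorname{tr}M=\mathbb E\langle z,e\rangle$. Days before $t$ contribute zero, because that part of the path is independent of $e$ and $\mathbb Ee=0$. Days after $t$ contribute nonnegative amounts, because $\max_ae_{sa}\ge0$. By symmetry and the sign condition in (2),

$$\mathbb E\max_ae_{sa}=\tfrac12\mathbb E\big[\max_ae_{sa}-\min_ae_{sa}\big]\ge\tfrac12\mathbb E\|e_s\|_\infty .$$

Using (6) for day $t$, we obtain

$$\operatorname{tr}M\ge\tfrac12\,\mathbb E\sum_{s\in\mathbb S_t}w_sr_s\|e_s\|_\infty\ge4\gamma .$$

We next show that the first stage preserves this signal. By (4) again,

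$$\mathbb E\langle y(\omega),e\rangle=\operatorname{tr}(\hat MD^{-1}C)=\operatorname{tr}\hat M-\operatorname{tr}\big(\hat MD^{-1}(D-C)\big).$$

Here $|\operatorname{tr}(\hat M-M)|\le\sqrt d\,\xi\le\gamma$. Since $\|\hat MD^{-1/2}\|_F^2=\operatorname{tr}G$, Lemmas 3 and 4 bound the last trace in absolute value by

$$\|\hat MD^{-1/2}\|_F\,\|D^{-1/2}(D-C)\|_F\le\sqrt d\,\rho\cdot2\sqrt{d\lambda}=\gamma .$$

Thus $\mathbb E\langle y,e\rangle\ge2\gamma$.

As $C\preceq D$, we have $\mathbb E[yy^\top]\preceq G$. After step 3(d), it follows that

$$3\beta\,\mathbb E\|y\|_{\Lambda^{-1}}\le3\beta\sqrt\tau=\gamma,\qquad\mathbb E\langle y,e\rangle^2\le4d\operatorname{tr}G\le4d^2\rho^2 .$$

Let $f$ be the fraction deleted. Every surviving $e$ satisfies $|\langle y(\omega),e\rangle|\le3\beta\|y(\omega)\|_{\Lambda^{-1}}$ for all $\omega$. Split the expectation according to whether $e$ survives, and apply Cauchy–Schwarz to the deleted part:

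$$2\gamma\le\mathbb E\langle y,e\rangle\le\gamma+2d\rho\sqrt f .$$

Hence $f\ge\lambda$. ∎

### EC.2.3. The Attribution Module

Condition on everything before step 4. Suppose that $\|u^*\|_\infty\le1$ and that all stored tests satisfy Lemma 3.

**Lemma 6 (Accuracy in a Fixed Direction).** *For every fixed $y\in\mathbb R^d$, one repetition of step 4 satisfies $|\langle y,\tilde u-u^*\rangle|\le\beta\|y\|_{\Lambda^{-1}}$ with probability at least $3/4$.*

**Proof.** Normalize so that $\|y\|_{\Lambda^{-1}}=1$. For test $j$, put

$$b_j=D_j^{-1/2}\hat M_j^\top\Lambda^{-1}y,\qquad\phi_j=D_j^{-1/2}\psi_j .$$

A consumer under test $j$ contributes $-\langle b_j,\phi_j\rangle W$ to $\langle y,\tilde u\rangle$. Since $\sum_jn_jG_j=\Lambda-I/d$, we have $\sum_jn_j\|b_j\|_2^2\le1$.

*Bias.* By (5),

$$\mathbb E\langle y,\tilde u-u^*\rangle=-\tfrac1d\,y^\top\Lambda^{-1}u^*+\sum_jn_j\big\langle b_j,\;D_j^{-1/2}(M_j-\hat M_j)^\top u^*\big\rangle .$$

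The first term is at most 1 in absolute value, because $\Lambda^{-1}\preceq dI$ and $\|u^*\|_2^2\le d$. In the sum, the second vector in each inner product has norm at most $\xi\sqrt{d/\lambda}=\bar n^{-1/2}$. Cauchy–Schwarz and Lemma 4 bound the sum by 1. The bias is therefore at most 2.

*Variance.* Fix a stored test. Frequent states have $p_sr_s\le(p_sr_s^2)^{1/2}\le2\rho$, and all others have $p_sr_s\le2\eta\le2\rho$. By (3), $\mathbb E\|z\|_1\le p_0/2$.

Now $0\le W\le T+1$ and $W\le1+\langle x,\Delta^*\rangle+\|z\|_1$. Lemma 1 and Markov's inequality give $\mathbb P(W>L)\le p_0$. Also $\mathbb E[\phi_j\phi_j^\top]\preceq I$ and $\|\phi_j\|_2^2\le4d/\lambda$. Hence

$$\mathbb E[\langle b_j,\phi_j\rangle^2W^2]\le\|b_j\|_2^2\Big(L^2+\frac{4d}\lambda(T+1)^2p_0\Big)=\|b_j\|_2^2\,(L^2+1).$$

Consumers are independent, so $\langle y,\tilde u\rangle$ has standard deviation at most $L+1$. By Chebyshev's inequality, the error is at most $2+2(L+1)=\beta$ with probability at least $3/4$. ∎

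### EC.2.4. Proof of Theorem 1

**Number of pilots and repairs.** A repair at $s$ requires $r_s>\rho$ and halves $r_s$. There are thus at most $S(1+\log_2(1/\rho))$ repairs.

The set (2) has at most $(5/\kappa)^d$ elements. While the pilots are accurate, Lemma 5 allows at most $2+\lambda^{-1}d\ln(5/\kappa)$ of them after each execution of step 2. The total number of pilots and repairs is therefore at most a deterministic $J_0=\tilde O(\mathrm{poly}(d))$.

Take $\delta'=\delta/(2J_0+2)$. With probability at least $1-\delta/2$, step 1 and all pilots and repairs succeed. On this event $\|u^*\|_\infty\le1$ throughout, and the loop ends with $\mathcal E$ empty.

**Feasibility.** Step 5 involves at most $J_0(d+1)^T$ directions, all fixed before step 4. By Lemma 6 and Hoeffding's inequality, the median in a given direction misses $\langle y,u^*\rangle$ by more than $\beta\|y\|_{\Lambda^{-1}}$ with probability at most $\exp(-k/8)$. Choose the smallest odd

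$$k\ge8\ln\big(2J_0(d+1)^T/\delta\big),$$

so that $k=\tilde O(T)$. With conditional probability at least $1-\delta/2$, the true table is feasible in step 5.

**Accuracy.** Let $e=\hat u-u^*=R^{-1}(\hat\Delta-\Delta^*)$. It lies in $[-2,2]^d$. Each row is nonpositive at a zero of $\hat\Delta_s$ and nonnegative at a zero of $\Delta^*_s$.

Round each entry toward zero to obtain $e'\in\kappa\mathbb Z^d$, which has the same properties. Since $\operatorname{tr}\Lambda\le1+\bar n$, we have $\|e-e'\|_\Lambda\le1$. Both tables are feasible in step 5, so every stored direction satisfies

$$|\langle y,e'\rangle|\le(2\beta+1)\|y\|_{\Lambda^{-1}}\le3\beta\|y\|_{\Lambda^{-1}} .$$

The matrix $\Lambda$ has only increased since the last execution of step 2. Hence no stored test could have deleted $e'$. Because $\mathcal E$ is empty, $e'$ was not in the set (2). This means that $\sum_{s\in\mathbb S_t}w_sr_s\|e_s'\|_\infty<8\gamma$. By (3) and (6),

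$$\sum_{s\in\mathbb S_t}p^\mu_s\|\hat\Delta_s-\Delta^*_s\|_\infty\le4(8\gamma+\kappa)+2S\eta\le37\gamma .$$

**Sample size.** Step 1 and the pilots use $(J_0+1)m=\tilde O(\mathrm{poly}(d)/\gamma)$ consumers.

When a repair is triggered, $p_sr_s^2>\rho^2/2$. By Lemma 2 it uses $\tilde O(Ad^2T^2/\rho^2)=\tilde O(A/\gamma^2)$ consumers. All repairs together use $\tilde O(d/\gamma^2)$.

Step 4 uses at most $k\bar n=\tilde O(Td/\gamma^2)$ consumers. ∎

### EC.2.5. Proof of Theorem 2

With probability at least $1-\delta$, all $T$ calls succeed. Let $\pi$ be the final policy. Its distribution on day $t$ is the one used in call $t$, since earlier actions are never changed. That call has $\hat\Delta_{s,\pi(s)}=0$ for $s\in\mathbb S_t$. By (1) and Theorem 1,

$$v^*-v(\pi)=\sum_t\sum_{s\in\mathbb S_t}p^\pi_s\,\Delta^*_{s,\pi(s)}\le37T\gamma=\varepsilon .$$

Summing the sample sizes of the $T$ calls gives the bound. ∎

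## EC.3. Proof of Theorem 3

Give each day $S/T$ states, drawn uniformly and independently of the past. Every path lasts $T$ days. Each state has a hidden best action $a^*_s$. With $g=8\varepsilon/T$, the consumer finally converts with probability

$$\tfrac12+g\sum_{t=1}^T\mathbf 1\{a_t=a^*_{s_t}\}\in\big[\tfrac12,\tfrac34\big].$$

Assumption 1 holds with $\Delta^*_{sa}=g\,\mathbf 1\{a\ne a^*_s\}$. Draw the best actions independently and uniformly.

Given the returned policy, draw $\hat a_s$ from its action distribution conditional on visiting $s$. This distribution is determined by the policy alone, because transitions do not involve $a^*$. By (1), the policy loses $8\varepsilon F$, where $F$ is the average over $s$ of its probability of choosing $\hat a_s\ne a^*_s$. The guarantee implies $\mathbb EF\le1/8+1/4$, so

$$\frac1S\sum_s\mathbb P(\hat a_s=a^*_s)\ge\frac58 . \tag{7}$$

Fix $s$ and the best actions elsewhere. Let $\mathbb P_a$ be the law of the experiment when $a^*_s=a$. Let $\mathbb P_0$ be its law when no action at $s$ earns the increment $g$. Let $N_{sa}$ count the uses of $(s,a)$.

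Two Bernoulli laws with means in $[1/2,3/4]$ that differ by $g$ have relative entropy at most $16g^2/3$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{16}3g^2\,\mathbb E_0N_{sa}$. Also $\sum_a\mathbb E_0N_{sa}\le NT/S$. By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_a\mathbb P_a(\hat a_s=a)\le\frac1A+\sqrt{\frac{8g^2NT}{3SA}} .$$

Since $A\ge2$, (7) forces the square root to be at least $1/8$. Therefore

$$N\ge\frac{3SA}{512\,g^2T}\ge2^{-14}\,\frac{TSA}{\varepsilon^2}.\qquad∎$$

## EC.4. Proof of Theorem 4

Notation introduced in this section is local to it.

### EC.4.1. A Hard Problem About Vectors

We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998, Raz 1998).

**Label Cover.** An instance is a bipartite graph on $U\cup V$, with all vertices of $U$ of the same degree $D$, and a map $f_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling $\ell$ satisfies an edge if $f_{uv}(\ell_u)=\ell_v$. There are fixed finite alphabets for which it is NP-hard to distinguish two cases:

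- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most $1/9$ of the edges.

Embed $\Sigma_V$ in $\mathbb F_2^k$, and let $\mathcal I=V\times\mathbb F_2^k$ and $U=\{1,\dots,m\}$. We use the standard Hadamard encoding of labels. For $u\in U$ and $a=(\ell,\sigma)\in\Sigma_U\times\{\pm1\}$, define

$$w_{u,a}=\frac\sigma{D2^k}\sum_{v\sim u}\ \sum_{y\in\mathbb F_2^k}(-1)^{y\cdot f_{uv}(\ell)}\,\mathbf 1_{(v,y)}\in\mathbb R^{\mathcal I},$$

where $\mathbf 1_{(v,y)}$ is a coordinate vector. Then $\|w_{u,a}\|_1\le1$.

**Lemma 7.** *In the YES case, there is $\chi\in\{\pm1\}^{\mathcal I}$ such that, for every $u$, both $+1$ and $-1$ occur among the values $\langle w_{u,a},\chi\rangle$. In the NO case, for all choices $a_1,\dots,a_m$, the average $\bar w=\frac1m\sum_uw_{u,a_u}$ has $\|\bar w\|_1\le1/3$.*

**Proof.** In the YES case, take a satisfying labeling and set $\chi_{(v,y)}=(-1)^{y\cdot\ell_v}$. Then $\langle w_{u,(\ell_u,\sigma)},\chi\rangle=\sigma$.

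In the NO case, write $a_u=(\ell_u,\sigma_u)$. Draw $v$ with probability proportional to its degree, draw independent uniform neighbors $u,u'$ of $v$, and draw $y$ uniformly. By Cauchy–Schwarz and the orthogonality of characters,

$$\|\bar w\|_1^2=\Big(\mathbb E_{v,y}\big|\mathbb E_{u\mid v}\,\sigma_u(-1)^{y\cdot f_{uv}(\ell_u)}\big|\Big)^2\le\mathbb P\big(f_{uv}(\ell_u)=f_{u'v}(\ell_{u'})\big).$$

The right side is the expected fraction of edges satisfied when each $v$ receives the label $f_{u'v}(\ell_{u'})$ from a random neighbor. It is at most $1/9$. ∎

### EC.4.2. The Funnel

Suppose the instance is a YES instance, and fix $\chi$ from Lemma 7. The funnel has at most $K$ rounds of $m$ days each. Each round has a *token* $(i,j,b)\in\mathcal I^2\times\{\pm1\}$. The state consists of the round number, the day $u$ within the round, and the token. The first token is $(o,o,+1)$ for a fixed $o\in\mathcal I$.

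On day $u$ the firm chooses $a_u\in\Sigma_U\times\{\pm1\}$. At the end of the round, form $\bar w$ as in Lemma 7 and put

$$g=(\chi_i+b\chi_j)\langle\bar w,\chi\rangle\in[-2,2].$$

**Case (a).** If $\|\bar w\|_1>1/3$ or this is round $K$, the consumer converts with probability $(2+g)/4$ and otherwise quits.

**Case (b).** Otherwise she quits with probability $1/3$. With the remaining probability she enters the next round, with token

- $(i,l,\operatorname{sign}\bar w_l)$ with probability $|\bar w_l|$, for each $l\in\mathcal I$;
- $(j,l,b\operatorname{sign}\bar w_l)$ with probability $|\bar w_l|$, for each $l\in\mathcal I$;
- $(o,o,+1)$ or $(o,o,-1)$, each with probability $1/3-\|\bar w\|_1$.

Probabilities are added when tokens coincide, and they sum to $2/3$. Case (b) produces no conversion, and its transition law does not involve $\chi$.

**Lemma 8.** *This funnel satisfies Assumption 1 and has $v^*=1$.*

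**Proof.** We show by backward induction that the optimal value at the start of a round with token $(i,j,b)$ is $(3+b\chi_i\chi_j)/4$.

After the last action of a round, the value in case (a) is $(2+g)/4$. In case (b), the induction hypothesis gives

$$\frac14\Big(3\cdot\frac23+\sum_l\bar w_l\chi_i\chi_l+b\sum_l\bar w_l\chi_j\chi_l\Big)=\frac{2+g}4 .$$

In both cases the value equals

$$\frac12+\frac1{4m}\sum_{u=1}^m(\chi_i+b\chi_j)\langle w_{u,a_u},\chi\rangle .$$

This is additive over the days of the round. By Lemma 7 and $\|w_{u,a}\|_1\le1$, each summand has maximum $|\chi_i+b\chi_j|=1+b\chi_i\chi_j$. This completes the induction.

The gap of action $a$ on day $u$ is therefore

$$\frac{|\chi_i+b\chi_j|-(\chi_i+b\chi_j)\langle w_{u,a},\chi\rangle}{4m},$$

which depends only on the state and the action. The first token has value 1. ∎

To obtain two actions, spell each $a_u$ in binary over a constant number of days, repeating actions if necessary so that every string is used. Record in the state the bits of the current action chosen so far. The gap of a bit is the difference between the best summands available before and after choosing it, divided by $4m$. It again depends only on the state and the bit.

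### EC.4.3. The Reduction

Suppose an algorithm as in Theorem 4 runs in time $P(S)$ for a polynomial $P$. The number of states is $K$ times a polynomial in the size of the Label Cover instance. We can therefore choose $K$, logarithmic in that size, such that

$$P(S)\,(2/3)^{K-1}\le1/4 .$$

Given an instance, run the algorithm for at most $P(S)$ steps and simulate transitions using case (b). Accept as soon as a round ends with $\|\bar w\|_1>1/3$. Reject if a consumer first reaches round $K$, or if the run ends. This takes polynomial time and does not require $\chi$.

On a NO instance, Lemma 7 shows that we never accept.

On a YES instance, the simulation agrees with the true funnel until it stops. In the true funnel a conversion occurs with probability at least $1/2$, and every conversion requires case (a). Each round continues with probability at most $2/3$, so the probability that any consumer reaches round $K$ is at most $1/4$. We therefore accept with probability at least $1/4$.

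Sampling the rational transition probabilities with fair bits changes this probability negligibly and cannot cause a false acceptance. Repetition places the NP-hard gap problem in $\mathsf{RP}$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎
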